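# NEARLY SHARP CONVERGENCE CONDITIONS FOR THE CONJUGATE GRADIENT METHOD FOR NON-SYMMETRIC, POSITIVE DEFINITE MATRICES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and preliminaries

The steepest descent (SD) method and the conjugate gradient (CG) method [5] were designed for systems

$$Ax=b$$

with a symmetric positive definite matrix. Their recurrences remain well defined for a real $n\times n$ matrix $A=A_S+A_N$, where $A_S=(A+A^t)/2$ is positive definite and $A_N=(A-A^t)/2$. Let $\lambda_1$ and $\lambda_n$ be the smallest and the largest eigenvalues of $A_S$, and let $\kappa=\lambda_n/\lambda_1$. For the CG method with the coefficient $\beta_k=-(r^{k+1},Ap^k)/(p^k,Ap^k)$, Shin, Kim and Song [11] gave the convergence condition

$$\|A_N\|<\lambda_1\left(-1+\sqrt{1+\kappa^{-1}}\right).\tag{1.1}$$

The right-hand side is less than $\lambda_1/(2\kappa)$. Their bound for the SD method is smaller by a further factor $\sqrt\kappa$.

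We show that the true threshold for this form of the CG method, in exact arithmetic, is asymptotic to $2\lambda_1/\sqrt\kappa$. Define

$$\tau_-(\kappa)=\begin{cases}\dfrac1{\sqrt3},&\kappa\le\dfrac{17}5,\\[2mm] \dfrac{2\sqrt\kappa}{\kappa+3},&\kappa>\dfrac{17}5,\end{cases}\qquad
\tau_+(\kappa)=\begin{cases}\dfrac1{\sqrt3},&\kappa\le4,\\[2mm] \dfrac{2\sqrt{\kappa-1}}{\kappa+2},&\kappa>4.\end{cases}$$

If $\|A_N\|<\lambda_1\tau_-(\kappa)$, the method converges from every initial guess (Theorem 2.2). This improves (1.1) for every $\kappa$, by a factor asymptotic to $4\sqrt\kappa$. Conversely, for every $\kappa$ there is a $3\times3$ system with $\|A_N\|=\lambda_1\tau_+(\kappa)$ on which the method, started as usual with $p^0=r^0$, does not converge (Theorem 3.1).

The two bounds coincide for $\kappa\le17/5$. For larger $\kappa$ we do not determine the threshold exactly. However, $(\tau_+/\tau_-)^2\le49/48$ for $\kappa\le4$, and

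$$\Big(\frac{\tau_+}{\tau_-}\Big)^2=1+\frac{\kappa^2-\kappa-9}{\kappa(\kappa+2)^2}<1.06\qquad(\kappa>4).$$

So the gap is always below three percent and tends to zero as $\kappa\to\infty$. For comparison we include, without claiming priority, the elementary fact that the threshold for the SD method is $\lambda_1$. Thus the SD method tolerates a larger non-symmetric part than the CG method, although the bounds in [11] are in the opposite order.

A numerical study followed in [7], but we know of no later improvement of (1.1) for this recurrence. The methods of [3] converge for all positive definite matrices, but they minimize the residual. Semi-conjugate direction methods [6, 12] impose $(p^k,Ap^{k+1})=0$, whereas the present method imposes $(p^{k+1},Ap^k)=0$. The present recurrence is also used with variable or non-symmetric preconditioners [1, 4, 8], where the analysis requires $A$ to be symmetric.

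Our convergence proof follows [11] in using a weighted norm of the residual, but with a different weight. Combining quadratic relations into a sum of squares is a standard device of control theory; see [9] for its use with iterative methods. The rotating orbit in Section 3 is related to the example of Crowder and Wolfe [2], studied further by Powell [10], which has a symmetric matrix and a wrong first direction. Here the main difficulty is to reach such an orbit from the correct first direction. We do this by an area argument.

We write $(x,y)=x^ty$ and $\epsilon=\|A_N\|$, and unmarked norms are Euclidean. Note that $(x,A_Nx)=0$ for all $x$. An iteration stops if a residual vanishes. The first lemma restates Lemmas 2.5 and 2.6 of [11].

**LEMMA 1.1.** *Let $r\ne0$. Let $p=r$, or let*

$$p=r-\frac{(r,Aq)}{(q,Aq)}\,q\quad\text{with } q\neq0,\ (q,r)=0 .$$

*Then $\alpha=(p,r)/(p,Ap)$ is positive, and the step $s=\alpha p$ satisfies*

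$$(s,r-As)=0,\qquad (s,Ar)=(r,r).\tag{1.2}$$

*Proof.* In the second case $(p,Aq)=0$. So in both cases $(p,r)=(r,r)>0$ and $(p,Ar)=(p,Ap)$, and the claims follow. ∎

By the first identity, each new residual is orthogonal to the preceding direction. Hence the lemma applies to every step of the CG method.

**LEMMA 1.2.** *Let $L$ be an invertible linear map of the plane, and let $v$ move on a circle about the origin. The derivative of $\arg Lv$ with respect to $\arg v$ is $(\det L)\|v\|^2/\|Lv\|^2$.*

*Proof.* Along any curve $w\neq0$, $(\arg w)'=\det(w,w')/\|w\|^2$. Apply this to $v$ and to $Lv$. ∎

All our examples use the matrix

$$A=\begin{pmatrix}1&-\epsilon&0\\ \epsilon&1&0\\0&0&\kappa\end{pmatrix},\tag{1.3}$$

for which $\lambda_1=1$, $\lambda_n=\kappa$ and $\|A_N\|=\epsilon$.

## 2. Convergence proofs

We treat the SD method first.

**THEOREM 2.1.** *If $\|A_N\|<\lambda_1$, then the SD method*

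$$r^k=b-Ax^k,\qquad x^{k+1}=x^k+\alpha_kr^k,\qquad \alpha_k=\frac{(r^k,r^k)}{(r^k,Ar^k)}$$

*converges for every $x^0$. For every $\kappa$, this can fail when $\|A_N\|=\lambda_1$.*

*Proof.* Let $e^k=A^{-1}r^k$, so that $e^{k+1}=e^k-\alpha_kr^k$. Then

$$(e^k,A_Se^k)-(e^{k+1},A_Se^{k+1})=\alpha_k(r^k,2A_Se^k-r^k)=\alpha_k\left(\|A_Se^k\|^2-\|A_Ne^k\|^2\right).$$

Since $\alpha_k\ge\lambda_n^{-1}$ and $\|A_Ne^k\|\le\epsilon\lambda_1^{-1}\|A_Se^k\|$, this is at least $\kappa^{-1}(1-\epsilon^2\lambda_1^{-2})(e^k,A_Se^k)$. Hence $e^k\to0$.

For (1.3) with $\epsilon=1$ and $r^0=(1,0,0)^t$, we have $r^{k+1}=-A_Nr^k$ and $\|r^k\|=1$ for all $k$. ∎

Our main convergence result is the next theorem.

**THEOREM 2.2.** *If*

$$\|A_N\|<\lambda_1\tau_-(\kappa),$$

*then the CG method*

$$\begin{aligned}
p^0&=r^0=b-Ax^0,\\
x^{k+1}&=x^k+\alpha_kp^k,\qquad r^{k+1}=r^k-\alpha_kAp^k,\qquad p^{k+1}=r^{k+1}+\beta_kp^k,\\
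\alpha_k&=\frac{(p^k,r^k)}{(p^k,Ap^k)},\qquad \beta_k=-\frac{(r^{k+1},Ap^k)}{(p^k,Ap^k)}
\end{aligned}$$

*converges for every $x^0$. More precisely,*

$$\|r^k\|^2\le\kappa\Big(1-\frac{\eta}{310\,\kappa}\Big)^k\|r^0\|^2,\qquad \eta=1-\Big(\frac{\|A_N\|}{\lambda_1\tau_-(\kappa)}\Big)^2.\tag{2.1}$$

Scaling $A$ and $b$ by the same positive factor does not change the iterates, so we assume $\lambda_1=1$. Put $K=\max(\kappa,17/5)$ and choose $F\ge3$ with

$$K=2F-1-\frac{4(F+1)}{F^2+1}.\tag{2.2}$$

This is possible because the right-hand side equals $17/5$ at $F=3$ and tends to infinity. We take $F=3$ when $K=17/5$. Note that $F\le K\le2F-1$. Define

$$c=F-\frac3F,\qquad m=2F-2,\qquad \varphi(\lambda)=2c\lambda-\lambda^2-\frac{(\lambda-m)^2}{F^2},$$

$$\vartheta(\lambda)=\frac{F(2\lambda+c)}{(F^2-1)\lambda+m},\qquad f(\lambda)=F\vartheta(\lambda)-2=\frac{2\lambda+F^3-7F+4}{(F^2-1)\lambda+m}.$$

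The residuals will be measured by

$$a_k=(r^k,Wr^k),\qquad W=f(A_S).$$

**LEMMA 2.3.** *For $1\le\lambda\le K$,*

$$\varphi(\lambda)-(F^2-3)\epsilon^2\ge\eta K/5.$$

*Proof.* By (2.2), $(1+F^{-2})(K+1)=2c+2mF^{-2}$. Hence

$$\varphi(\lambda)-\varphi(1)=(1+F^{-2})(\lambda-1)(K-\lambda)\ge0 .$$

Also,

$$\varphi(1)=2F-5+\frac6F-\frac9{F^2}\ge2F-5\ge\frac{2F-1}5\ge\frac K5 .$$

Since $\epsilon^2=(1-\eta)\tau_-^2$, it remains to show that $\varphi(1)\ge(F^2-3)\tau_-^2$.

If $\kappa\le17/5$, both sides equal $2$. Otherwise $K=\kappa$, and (2.2) gives $K+3=2(F+1)^2(F-1)/(F^2+1)$. Therefore

$$\frac{\varphi(1)}{F^2-3}-\frac{4K}{(K+3)^2}=\frac{F^3(3F^3-4F^2-19F+16)+F^2-12F-9}{F^2(F^2-3)(F+1)^4(F-1)^2}.$$

The cubic in parentheses equals $4$ at $F=3$ and increases for $F\ge3$. So the numerator is at least $4F^3+F^2-12F-9>0$. ∎

**LEMMA 2.4.** *For $1\le\lambda\le K$,*

$$\lambda f(\lambda)-c=\vartheta(\lambda)\frac{\lambda-m}F,\tag{2.3}$$

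*and*

$$0<\vartheta(\lambda)\le1,\qquad 0<\frac{f(1)}\lambda\le f(\lambda)\le f(1)\le K,\qquad \lambda f(\lambda)\le2K.$$

*Proof.* To get (2.3), substitute $2\lambda+c=\vartheta(\lambda)((F^2-1)\lambda+m)/F$ in $\lambda f(\lambda)-c=F\lambda\vartheta(\lambda)-(2\lambda+c)$.

The numerator and the denominator of $\vartheta$ agree at $\lambda=1$, and their slopes satisfy $2F\le F^2-1$. Hence $0<\vartheta\le1$ and $f\le f(1)=F-2$. Since $F^3-7F+4>0$, the function $\lambda f(\lambda)$ is positive and increasing. Finally, $|\lambda-m|\le2F$, so (2.3) gives $\lambda f(\lambda)\le F+2\le2K$. ∎

Now fix $k$ with $r^k\neq0$, and write

$$h=\tfrac12\alpha_kp^k,\qquad y=A_Nh,\qquad v=Fy+F^{-1}(A_S-mI)h,$$

$$z=r^k-A_Sh-y+\vartheta(A_S)v.$$

**LEMMA 2.5.** *With this notation,*

$$\tfrac12(a_k-a_{k+1})=\|z\|^2+\left(\|v\|^2-\|\vartheta(A_S)v\|^2\right)+(h,\varphi(A_S)h)-(F^2-3)\|y\|^2 .$$

*Proof.* Let $w=r^k-A^th$ and $g=WAh-ch$. By (1.2) with $s=2h$,

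$$(h,w)=(h,A_Sh),\qquad \|w\|^2=\|A^th\|^2=\|A_Sh-y\|^2.\tag{2.4}$$

By (2.3) and $f+2=F\vartheta$, we have $g+2y=\vartheta(A_S)v$. It follows that $w+g=z$.

Next, $r^{k+1}=r^k-2Ah$ and $r^k-Ah=w-2y$. Using $(h,y)=0$ and (2.4), we get

$$\begin{aligned}
\tfrac12(a_k-a_{k+1})&=2(WAh,\,w-2y)\\
&=2c(h,A_Sh)+2(g,w)-4(g,y)\\
&=2c(h,A_Sh)+\|w+g\|^2-\|w\|^2-\|g+2y\|^2+4\|y\|^2\\
&=\|z\|^2-\|\vartheta(A_S)v\|^2+2c(h,A_Sh)-\|A_Sh\|^2+2(A_Sh,y)+3\|y\|^2 .
\end{aligned}$$

The claim follows on eliminating $2(A_Sh,y)$ by means of

$$\|v\|^2=F^2\|y\|^2+2(A_Sh,y)+F^{-2}\|(A_S-mI)h\|^2 .\qquad∎$$

*Proof of Theorem 2.2.* Since $\|y\|\le\epsilon\|h\|$, Lemmas 2.3, 2.4 and 2.5 give

$$\tfrac12(a_k-a_{k+1})\ge\|z\|^2+\frac{\eta K}5\|h\|^2.\tag{2.5}$$

We estimate $r^k=z+A_Sh+(y-\vartheta(A_S)v)$ in the norm $(x,Wx)^{1/2}$. By Lemma 2.4 and $\|v\|\le(F\epsilon+2)\|h\|$,

$$\sqrt{a_k}\le\sqrt K\,\|z\|+\sqrt2\,K\|h\|+\sqrt K\,\big((F+1)\epsilon+2\big)\|h\|\le\sqrt K\,\|z\|+6K\|h\| .$$

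The last step uses $\epsilon\le2/\sqrt K$, $F\le K$ and $1+\sqrt K\le K$. By the Schwarz inequality, (2.5) and $K\le17\kappa/5$,

$$a_k\le\Big(K+\frac{180K}\eta\Big)\Big(\|z\|^2+\frac{\eta K}5\|h\|^2\Big)\le\frac{310\,\kappa}{\eta}(a_k-a_{k+1}).$$

Thus $a_{k+1}\le(1-\eta/(310\kappa))a_k$. The condition number of $W$ is at most $\kappa$ by Lemma 2.4, and (2.1) follows. ∎

## 3. Non-convergence proofs

The next theorem limits any further improvement of Theorem 2.2. It also shows that the order $1/\kappa$ in (2.1) cannot be improved, however small the positive number $\|A_N\|/\lambda_1$ may be.

**THEOREM 3.1.** *Apply the CG method of Theorem 2.2 to the matrix (1.3), with $\kappa\ge1$ and $\epsilon>0$.*

*(a) If $r^0\ne0$ has third component zero, then for all $k\ge1$,*

$$\|r^{k+1}\|=\frac{2\epsilon}{\sqrt{1+\epsilon^2}}\,\|r^k\|\neq0 .$$

*(b) If $\kappa>4$ and $\epsilon\le1/\sqrt3$, then there are a number*

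$$\rho>\frac{\kappa-1}{\kappa+3}$$

*and a non-empty open set of initial residuals for which $\rho^{-k}\|r^k\|$ tends to a finite positive limit. Moreover, $\rho<1$, $\rho=1$ or $\rho>1$ according as $\epsilon<\tau_+(\kappa)$, $\epsilon=\tau_+(\kappa)$ or $\epsilon>\tau_+(\kappa)$.*

*In particular, whenever $\epsilon\ge\tau_+(\kappa)$, the method fails to converge for some $x^0$.*

For part (b) we reduce the iteration to a map of the sphere. Let $\omega=(0,0,1)^t$ and $d=\kappa-1$, so that

$$Ax=x+d(\omega,x)\omega+\epsilon\,\omega\times x .$$

The only real eigenvectors of $A$ and of $A^t$ are the multiples of $\omega$.

For an orthonormal pair $(r,q)$, take $p$ and $s$ from the second case of Lemma 1.1. On the open set where $r\ne As$, define the smooth map

$$\Phi(r,q)=\Big(-\frac{r-As}{\|r-As\|},\ -\frac p{\|p\|}\Big).$$

The pairs $(-1)^k(r^k/\|r^k\|,\ p^{k-1}/\|p^{k-1}\|)$, $k\ge1$, form an orbit of $\Phi$, and $\|r-As\|$ is the ratio of consecutive residual norms. Note that $\Phi(r,-q)=\Phi(r,q)$.

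To a pair $(r,q)$ we attach the point

$$\xi=(X,Y,Z)=\big((\omega,r),\ (\omega,q),\ (\omega,r\times q)\big)$$

of the unit sphere. Two pairs give the same point exactly when they differ by a rotation about $\omega$. These rotations commute with $A$, so we may regard $\Phi$ as a map on the sphere. Put

$$G=dYZ+\epsilon X .$$

This function does not change when $q$ is replaced by $-q$. In the basis $r,\ q,\ r\times q$,

$$Aq=(dXY-\epsilon Z,\ 1+dY^2,\ G),\qquad A_Nq=(-\epsilon Z,\ 0,\ \epsilon X).\tag{3.1}$$

Below, $\propto$ means equality up to a positive factor.

**LEMMA 3.2.** *The map $\Phi$ is the composition $(X,Y,Z)\mapsto(X',Y',Z)\mapsto(X'',Y',Z'')$, where*

$$(X',Y')\propto\big((\kappa-dZ^2)Y-\epsilon ZX,\ -X-\epsilon ZY\big),\tag{3.2}$$

$$X''+iZ''\propto(X'+iZ)(2\epsilon Z+iG'),\qquad G'=dY'Z+\epsilon X'.\tag{3.3}$$

*Moreover,*

$$\|r-As\|^2=(4\epsilon^2Z^2+G'^2)\|s\|^2.\tag{3.4}$$

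*Proof.* By (3.1), $p=r+\beta q$ with $\beta=(\epsilon Z-dXY)/(1+dY^2)$. Let

$$r'=\frac{q-\beta r}{\|p\|},\qquad q'=-\frac p{\|p\|},\qquad \nu=r'\times q'=r\times q.$$

The pair $(r',q')$ has coordinates $(X',Y',Z)$ with $(X',Y')\propto(Y-\beta X,\,-X-\beta Y)$. This gives (3.2).

The vector $r-A^ts$ is orthogonal to $r$ by (1.2), and to $q$ because $(s,Aq)=0$. So $r$ is the orthogonal projection of $A^ts$ on the plane $\nu^\perp$. Since $s=-\|s\|q'$, formula (3.1) for the pair $(r',q')$ gives

$$-(r-As)=\|s\|\,(2\epsilon Z\,r'-G'\nu).$$

This proves (3.4). The cross product of $2\epsilon Zr'-G'\nu$ with $q'$ is $G'r'+2\epsilon Z\nu$. Taking the inner products of these two vectors with $\omega$ gives (3.3). ∎

Let $\mu$ be the finite measure on the sphere with density $1/(1+dY^2)$ with respect to area.

**LEMMA 3.3.** *The Jacobian of $\Phi$ with respect to $\mu$ is*

$$J=1-\frac{2\epsilon^2(X'^2+Z^2)}{4\epsilon^2Z^2+G'^2}=1-\frac{2\|A_Ns\|^2}{\|r-As\|^2}.$$

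*Proof.* For any axis, the area element of the sphere is the product of the differentials of the height and of the angle about that axis.

The map (3.2) preserves $Z$. On each circle $Z=\text{const}$ it is induced by a linear map $L$ with $\det L=\kappa-dZ^2+\epsilon^2Z^2$. Expanding shows that $L$ multiplies the quadratic form $X^2+(\kappa-dZ^2)Y^2$ by $\det L$. On the sphere, this form equals $(X^2+Y^2)(1+dY^2)$. By Lemma 1.2, the angular derivative is $(1+dY'^2)/(1+dY^2)$. So (3.2) preserves $\mu$.

The map (3.3) preserves $Y'$, and hence the density. It adds $\arg(2\epsilon Z+iG')$ to $\arg(X'+iZ)$. The linear map $(X',Z)\mapsto(2\epsilon Z,G')$ has determinant $-2\epsilon^2$, so Lemma 1.2 gives the first formula. It extends to the poles by continuity. The second formula follows from (3.1) and (3.4). ∎

**LEMMA 3.4.** *Let $\kappa>4$ and $0<\epsilon\le1/\sqrt3$. Then $\Phi$ has a fixed point $\xi^*$ at which*

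$$X<0,\qquad Y>0,\qquad Z>0,\qquad G>0,\qquad 0<J<1 .$$

*The value $\rho$ of $\|r-As\|$ at $\xi^*$ exceeds $(\kappa-1)/(\kappa+3)$, and $\rho-1$ has the sign of $\epsilon-\tau_+(\kappa)$.*

*Proof.* Introduce the ratios

$$v=-\frac XY,\quad v'=\frac{X'}{Y'},\quad u'=\frac{X'}Z,\quad u''=-\frac{X''}{Z''},\quad H=\frac{dY'}\epsilon .$$

Then (3.2) and (3.3) give

$$vv'-\epsilon Z(v+v')=\kappa-dZ^2,\qquad u''=\frac{H-u'}{u'^2+Hu'+2}.\tag{3.5}$$

We keep $\kappa$ fixed and construct $\epsilon$ and $\xi^*$ from a parameter $M\geq3$. Let $u=\sqrt{(M-3)/(M+1)}$, and determine $T>1$ by

$$\kappa=T+(M-2)E,\qquad E=\frac{T-1}{2+Mu^2(1+1/T)}.\tag{3.6}$$

As $T$ runs from $1$ to infinity, $T+(M-2)E$ increases strictly from $1$ to infinity. So $T$ is unique and continuous in $M$. Put

$$v=\sqrt T,\qquad Z=(1+u^2+u^2/T)^{-1/2},\qquad \xi^*=(-uZ,\ uZ/v,\ Z),\qquad \epsilon=\frac E{vZ}.$$

From (3.6) we obtain

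$$dZ^2=ME,\qquad \kappa-dZ^2=T-2E,\qquad \epsilon^2=\frac{(\kappa-1)E}{MT}.$$

Let $M>3$. Since $E<T$, (3.2) gives $X'>0$ and $Y'>0$ at $\xi^*$, and (3.5) gives $v'=v$. Hence $(X',Y')=(-X,Y)$, $u'=u$ and $H=Mu$. Now $u^2+Hu+2=M-1$, so $Z''>0$ and $u''=u$. Thus $\xi^*$ is a fixed point. At this point,

$$G=\epsilon Zu(M-1)>0,\qquad 4\epsilon^2Z^2+G'^2=\epsilon^2Z^2(M-1)^2,\qquad J=1-\frac4{M^2-1}\in(0,1).$$

By (3.4), $\rho=\epsilon Z(M-1)\|s\|$. The component of $r-As$ along $\omega$ is $-\rho X=X+\kappa\|s\|Y$. Eliminating $\|s\|$, and using $1+Mu^2=(M-1)^2/(M+1)$, we find

$$\rho=\frac{(M-1)E}{T-E}=\frac{(T-1)(M+1)}{(T+1)(M-1)}.\tag{3.7}$$

Since $2+Mu^2>M-2$, (3.6) gives $\kappa<2T-1$. Therefore

$$\rho>\frac{T-1}{T+1}>\frac{\kappa-1}{\kappa+3}.$$

It remains to find the range of $\epsilon$. Substituting $T=M$ gives $E=1$ and $T+(M-2)E=2M-2$. So, with $M^*=(\kappa+2)/2>3$, the numbers $M^*-M$, $T-M$ and $\rho-1$ have the same sign. The continuous function $\epsilon(M)$ satisfies

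$$\epsilon(3)^2=\frac{(\kappa-1)^2}{3(2\kappa+1)}>\frac13,\qquad \epsilon(M^*)=\tau_+(\kappa),\qquad \lim_{M\to\infty}\epsilon(M)=0 .$$

Hence it takes every value in $(\tau_+,1/\sqrt3\,]$ on $3<M<M^*$, and every value in $(0,\tau_+)$ on $M>M^*$. ∎

**LEMMA 3.5.** *Both eigenvalues of the derivative of $\Phi$ at $\xi^*$ have modulus less than one.*

*Proof.* Let a dot denote the logarithmic differential at $\xi^*$. Differentiating (3.5) and using (3.7), we get

$$\dot v+\dot v'=-2\rho\dot Z,\qquad \dot u''+J\dot u'=M(1-J)\dot Y' .$$

From $Y^2=(1-Z^2)/(1+v^2)$ and $Z^2=(1-Y'^2)/(1+u'^2)$,

$$\dot Y=-\frac T{T+1}\Big(\frac{\dot Z}{u^2}+\dot v\Big),\qquad \dot Z=-\frac{u^2}{1+u^2}\Big(\frac{\dot Y'}T+\dot u'\Big).$$

The first relation also holds with $Y',v'$ in place of $Y,v$, and the second with $Z'',u''$ in place of $Z,u'$. Consequently

$$\dot Y'=-\dot Y-b_1\dot Z,\qquad \dot Z''=-J\dot Z-b_2\dot Y',$$

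where

$$b_1=\frac{2T}{T+1}\Big(\frac1{u^2}-\rho\Big)=\frac{4T(M+1)(T+M-2)}{(T+1)^2(M-1)(M-3)},$$

$$b_2=\frac{u^2}{1+u^2}\Big(\frac{1+J}T+M(1-J)\Big)=\frac{(1+J)(M-3)(2MT+M^2-3)}{2T(M-1)(M^2-3)}.$$

The derivative therefore has determinant $J$ and trace $b_1b_2-1-J=(1+J)(2\Theta-1)$, where

$$\Theta=\frac{M+1}{(M-1)^2(M^2-3)}\cdot\frac{T+M-2}{T+1}\cdot\frac{2MT+M^2-3}{T+1}.$$

For $M>3$, the last two factors decrease in $T$. Comparing with $T=1$ gives

$$0<\Theta<\frac{(M+1)(M+3)}{4(M^2-3)}<1 .$$

So the trace has absolute value less than $1+J$. Together with $0<J<1$, this places both roots of the characteristic polynomial inside the unit circle. ∎

Let $B$ be the set of points whose orbits are defined for all $k$ and tend to $\xi^*$. By Lemma 3.5, $B$ is open and the convergence is geometric. We must show that the CG method can enter $B$ from $p^0=r^0$. For this we run the iteration backwards.

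**LEMMA 3.6.** *Let $(r,q)$ have coordinates $\xi=(X,Y,Z)$ with $|Y|<1$. Up to the sign of the second vector, the preimages of $(r,q)$ under $\Phi$ correspond to the positive roots $\sigma$ of*

$$P(\sigma)=1-(3\epsilon Z-dXY)\sigma+2\epsilon^2(X^2+Z^2)\sigma^2 .$$

*Up to that sign, the preimage depends continuously on $(r,q,\sigma)$. Its first vector is a positive multiple of $\bar r=-(r+\sigma Aq)$, and the Jacobian there is $1-2\epsilon^2(X^2+Z^2)\sigma^2$.*

*Proof.* For $\sigma>0$, put $s=-\sigma q$, so that $\bar r-As=-r$, and let $\nu=\bar r-A^ts$. By (3.1),

$$(s,\bar r)=(s,As)>0,\qquad (\nu,s)=0,\qquad (\nu,\bar r)=(r+2\sigma A_Nq,\ r+\sigma Aq)=P(\sigma).$$

Suppose that $P(\sigma)=0$. The vectors $\nu$ and $s\times\bar r$ are parallel. They do not both vanish, because $s$ is not an eigenvector of $A^t$. So exactly one plane contains $s$ and $\bar r$ and is orthogonal to $\nu$, and this plane varies continuously.

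Let $\bar q$ be a unit vector in this plane orthogonal to $\bar r$. Then $(s,A\bar q)=(\bar r-\nu,\bar q)=0$. Together with $(s,\bar r)=(s,As)$, this shows that $s$ is the step of Lemma 1.1 for $\bar r$ and $\bar q$. Hence $\Phi(\bar r/\|\bar r\|,\bar q)=(r,q)$, and Lemma 3.3 gives the Jacobian.

Conversely, take any preimage, and scale its first vector so that the new residual is $-r$. Its step is then $s=-\sigma q$ for some $\sigma>0$, and the scaled vector is $\bar r$. As in the proof of Lemma 3.2, $\nu$ is orthogonal to the plane of the preimage. So $P(\sigma)=0$, and this plane is the one constructed above. ∎

**LEMMA 3.7.** *At $\xi^*$, the polynomial $P$ has roots $0<\sigma_1<\sigma_2$. The root $\sigma_1$ gives the preimage $\xi^*$, where $G>0$. At the preimage given by $\sigma_2$, we have $G<0$.*

*Proof.* Since $\xi^*$ is its own preimage, it corresponds to a positive root $\sigma_1$. If $\sigma_2$ is the other root, then $J(\xi^*)=1-\sigma_1/\sigma_2$ by Lemma 3.6. Hence $\sigma_2>\sigma_1$.

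Let $(X,Y,Z)=\xi^*$ and $\sigma_0=Z/(\epsilon(X^2+Z^2))$. Then

$$P(\sigma_0)=\frac{XG}{\epsilon(X^2+Z^2)}<0,$$

so $\sigma_2>\sigma_0$. For the vectors $s$ and $\bar r$ belonging to $\sigma_2$, it follows that

$$(s,A_N\bar r)=\epsilon Z\sigma_2-\epsilon^2(X^2+Z^2)\sigma_2^2<0.\tag{3.8}$$

Let $\bar X,\bar Y,\bar Z,\bar G$ refer to this second preimage. For any pair, (3.1) gives

$$(p,A_Nr)=\frac{\epsilon Z(\epsilon Z-dXY)}{1+dY^2}.$$

So (3.8) implies $d\bar X\bar Y\bar Z>\epsilon\bar Z^2$, and hence $\bar X\bar G=d\bar X\bar Y\bar Z+\epsilon\bar X^2>0$.

Finally, $(\omega,\bar r)=-(X+\sigma\kappa Y)$ decreases in $\sigma$. It is negative at $\sigma_1$, because the preimage there is $\xi^*$. Thus $\bar X<0$, and so $\bar G<0$. ∎

**LEMMA 3.8.** *The function $G$ vanishes at some point of $B$.*

*Proof.* Suppose not. Then $|Y|<1$ on $B$. Let $U$ be the connected component of $B$ containing $\xi^*$. It is open, so any $\xi\in U$ can be joined to $\xi^*$ by a path in $U$.

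We claim that $P$ has two distinct positive roots along the whole path. The constant term of $P$ is $1$ and its leading coefficient is positive, so the claim can first fail only where the two roots meet. Up to and including the first such point, Lemma 3.6 gives two continuous paths of preimages. They lie in $B$, since every preimage of a point of $B$ is in $B$. By Lemma 3.7 and our assumption, $G>0$ on the first path and $G<0$ on the second. But where the roots meet, the two preimages agree up to the sign of the second vector, so they have the same value of $G$. This contradiction proves the claim.

The smaller root now gives a path of preimages in $B$ that starts at $\xi^*$ and therefore lies in $U$. Its endpoint is a preimage of $\xi$ at which $J=1-\sigma_1/\sigma_2\in(0,1)$. Thus $U\subset\Phi(U')$, where $U'$ is the non-empty open subset of $U$ on which $0<J<1$. It follows that

$$\mu(U)\le\int_{U'}J\,\mathrm d\mu<\mu(U')\le\mu(U),$$

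which is impossible. ∎

*Proof of Theorem 3.1.* (a) Identify the plane $\omega^\perp$ with $\mathbf C$, so that $A$ acts as multiplication by $\zeta=1+i\epsilon$. Then $r^1=-i\epsilon r^0$. For $k\ge1$, the direction $p^{k-1}$ is a non-zero real multiple of $ir^k$. The condition $(p^k,Ap^{k-1})=0$ then gives $p^k=\zeta r^k$. Hence $\alpha_k=|\zeta|^{-2}$ and $r^{k+1}=(1-\zeta/\bar\zeta)r^k$, which proves (a).

(b) By Lemma 3.8, there is a pair $(r,q)$ whose point $\xi$ lies in $B$ and has $G=0$. If $q=\pm\omega$, then $p=r$ lies in $\omega^\perp$, and $X=0$ along the whole orbit. This is impossible in $B$, so $q$ is not an eigenvector of $A$. By (3.1),

$$q-\frac{Aq}{(q,Aq)}$$

is therefore a non-zero multiple of $r$.

Start the CG method with $p^0=r^0=\pm q$, choosing the sign so that $-r^1$ is a positive multiple of $r$. The first pair of the orbit is $(r,\pm q)$, and the second has coordinates $\Phi(\xi)\in B$. By continuity, the second pair lies in $B$ for all nearby $r^0$ as well.

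For these initial residuals the orbit tends to $\xi^*$ geometrically. The ratio $\|r^{k+1}\|/\|r^k\|$ is a smooth positive function of the point of the orbit, so it tends to $\rho$ geometrically. Hence the product $\prod_k\|r^{k+1}\|/(\rho\|r^k\|)$ converges to a positive number. Lemma 3.4 gives the stated properties of $\rho$.

The last assertion follows from (a) if $\epsilon\ge1/\sqrt3$, and from (b) otherwise. ∎

**REMARK 3.9.** For $\kappa=1$, the proof of part (a) gives $\alpha_k(p^k,r^k)=\|r^k\|^2/(1+\epsilon^2)$ for $k\ge1$. This contradicts Lemma 2.7 of [11], whose proof applies the Schwarz inequality to the non-symmetric form $(x,Ay)$. We have not used that lemma, and Theorem 2.2 shows that condition (1.1) is nevertheless sufficient.
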